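# Sufficient Dimension Reduction and Latent-Variable Graphical Modeling with Fewer Samples than Covariates: The Sample Complexity of Structure Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(Y,X)\in\mathbb R^p\times\mathbb R^q$ be jointly Gaussian. Suppose that at most $k$ linear combinations of $X$ are sufficient for $Y$, and that $Y\mid X$ follows a sparse graphical model with at most $h$ latent variables. Taeb and Chandrasekaran showed that order $p+q$ samples suffice to recover the sufficient dimension, the number of latent variables and the signed graph. Under conditions implied by theirs, and for fixed signal strengths, we recover all three from $o(q)$ samples whenever $p=o(q)$. For bounded-degree graphs with incoherent latent effects, we show that the optimal sample size has exact order
$$p+\sqrt{q(h+\log p)}+k^{\frac1{\ell+1}}q^{\frac{\ell}{\ell+1}}+(\log k)^{\frac1{\ell'+1}}q^{\frac{\ell'}{\ell'+1}}.$$
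The integers $\ell$ and $\ell'$ are explicit functions of the weakest latent effect and the weakest edge. The procedures run in polynomial time and assume no sparsity in the covariates.

## 1 Introduction

A linear map $f$ of covariates $X\in\mathbb R^q$ is a sufficient dimension reduction for responses $Y\in\mathbb R^p$ if $Y$ depends on $X$ only through $f(X)$ (Li, 1991). When $p$ is large, the dependence that remains among the responses also needs a parsimonious description. For a Gaussian vector, both can be read from the precision matrix
$$\Theta^\star=(\Sigma^\star)^{-1}=\begin{pmatrix}S^\star-L^\star&\Theta^\star_{YX}\\ \Theta^\star_{XY}&\Theta^\star_X\end{pmatrix}.$$
The rank of $\Theta^\star_{YX}$ is the smallest dimension of a sufficient reduction. The rank of $L^\star\succeq0$ counts latent variables, and the sparse matrix $S^\star$ gives the conditional graph.

Taeb and Chandrasekaran (2015, Theorem 2.1) proved that a penalized likelihood estimator recovers these two ranks and the signs of $S^\star$. They require $n\gtrsim p+q$ samples and signals of size at least of order $\sqrt{(p+q)/n}$. Their estimator does not exist when $n<q$: adding to $\Theta_X$ a large multiple of $xx^\top$, with $x$ orthogonal to the observed covariates, sends the objective to $-\infty$. We ask how many samples the recovery problem itself requires.

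### 1.1 Our Contributions

We start from the regression of $X$ on $Y$. Put $\Psi=(\Theta^\star_X)^{-1}$ and $\Gamma=-\Psi\Theta^\star_{XY}$. Then
$$X\mid Y\sim\mathcal N(\Gamma Y,\Psi),\qquad S^\star-L^\star=(\Sigma^\star_Y)^{-1}+K,\qquad K=\Gamma^\top\Psi^{-1}\Gamma. \tag{1.1}$$
Thus the covariates affect the structure only through the $p\times p$ matrix $K$, which has the same rank as $\Theta^\star_{YX}$. Write
$$N_\ell(r)=r^{1/(\ell+1)}q^{\ell/(\ell+1)}.$$

**Recovery under the original hypotheses.** Theorem 2.2 gives structural recovery under conditions implied by those of Taeb and Chandrasekaran. For fixed signal strengths it needs $n\gtrsim p+\sqrt{pq}+N_\ell(k)$, where $\ell$ is a constant. When $n\ge2q$, it also lowers their signal requirements, to order $\sqrt{p/n}$ for $S^\star$ and $L^\star$ and to order $\sqrt{(p+\sqrt{pq})/n}$ for $\Theta^\star_{YX}$.

**The optimal sample size.** Theorem 2.3 determines the sample complexity over an incoherent class, up to constants and jointly in $(p,q,k,h)$. Beyond a baseline of $p$ samples, the three parts of the structure have different costs:

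- the sufficient dimension costs $\sqrt{q(h+\log p)}$;
- the number of latent variables costs $N_\ell(k)$;
- the signed graph costs $N_{\ell'}(\log k)$.

The signal levels at which $\ell$ and $\ell'$ change are determined exactly.

### 1.2 Related Work

Chandrasekaran et al. (2012) introduced sparse minus low-rank model selection without covariates, and Ren and Zhou (2012) proposed a thresholding approach. Peng and Shen (2026) give recent recovery guarantees and lower bounds in that setting. Proposition A.3 below is a deterministic form of the theorem of Chandrasekaran et al. Its proof combines the fixed-point method of Ravikumar et al. (2011) with a chart of the low-rank variety, as Peng and Shen also do. We claim no novelty for that technique.

With covariates, Frot et al. (2019) treat a conditional version of the model. Their sample size is also at least of order $p+q$. Yuan and Zhang (2014) allow many covariates but assume that $\Theta^\star_{YX}$ is sparse.

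The closest work in technique is Kong and Valiant (2018). For a scalar response and well-conditioned covariates of unknown covariance, they estimate the residual variance to accuracy $\epsilon$ from about $q^{1-1/\log(1/\epsilon)}$ samples, and they give a lower bound of the same form. The idea of replacing an inverse covariance by a polynomial with unbiasedly estimable terms is theirs. For known covariance, see Dicker (2014) and, with several responses, Tan et al. (2022). These papers do not address ranks or graphs. Our problem further requires locating the response directions affected by the covariates, and proving that an edge or latent variable in an unknown position cannot be detected.

Pairing polynomial approximation with moment-matching priors is a standard method (Wu and Yang, 2016). Section A.3.1 uses familiar second-moment calculations (Ingster et al., 2010; Cai et al., 2015).

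### 1.3 Notation

We write $\|\cdot\|$ for the spectral or Euclidean norm, and $\|\cdot\|_\infty$, $\|\cdot\|_1$ for entrywise norms. Let $\operatorname{sym}M=(M+M^\top)/2$. The largest number of nonzero entries in a row of $M$ is $\deg M$, so $\|M\|\le\deg(M)\|M\|_\infty$ for symmetric $M$. Let $\operatorname{inc}M=\max_i\|Pe_i\|$, where $P$ projects onto the range of $M$. Bold letters denote data matrices with one observation per row. The Chebyshev polynomial of degree $\ell$ is $T_\ell$.

## 2 Model Selection Consistency

Section 2.1 describes the estimator and Section 2.2 the assumptions. Sections 2.3 and 2.4 state the results. The proofs are in the Appendix.

### 2.1 Technical Setup

We observe $n$ independent draws from $\mathcal N(0,\Sigma^\star)$, with $\operatorname{rank}\Theta^\star_{YX}\le k\le p$. Let $\tau_Y$ be the smallest magnitude of a nonzero entry of $S^\star$. Let $\sigma_Y$ and $\sigma_{YX}$ be the smallest nonzero singular values of $L^\star$ and $\Theta^\star_{YX}$, taken to be $\infty$ for a zero matrix.

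**Definition 2.1.** The *structure* of the model is $(\operatorname{sign}S^\star,\ \operatorname{rank}L^\star,\ \operatorname{rank}\Theta^\star_{YX})$.

For known constants with $1/\psi\le a<b\le\psi$ and $0<\rho\le\psi$, we assume
$$\Sigma^\star_Y\preceq\psi I,\qquad \Theta^\star_Y\preceq\psi I,\qquad aI\preceq\Psi\preceq bI,\qquad K\preceq\rho I. \tag{2.1}$$
Then $\|\Gamma\|\le\psi$, and the conditional covariance $R=(\Theta_Y^\star)^{-1}$ has spectrum in $[1/\psi,\psi]$. Set
$$\eta_\ell=\frac{2}{1+T_\ell\big(\frac{b+a}{b-a}\big)}.$$
This sequence starts at $\eta_0=1$ and decreases geometrically. For $\ell\ge1$, define the polynomial $f_\ell(x)=\sum_{j<\ell}f_{\ell j}x^j$ by
$$1-xf_\ell(x)=\frac{\eta_\ell}{2}\Big[1+T_\ell\Big(\frac{a+b-2x}{b-a}\Big)\Big]. \tag{2.2}$$
The right side lies in $[0,\eta_\ell]$ on $[a,b]$. Hence $K_\ell=\Gamma^\top f_\ell(\Psi)\Gamma$ satisfies
$$0\preceq K-K_\ell\preceq\eta_\ell K. \tag{2.3}$$

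The estimator has tuning parameters $\ell,\xi,\lambda,\delta$. We may assume that $4$ divides $n$.

1. Split the sample into four equal batches. Let $\hat\Gamma_j$ be the least squares coefficient of $X$ on $Y$ in batch $j$. Let the columns of $O_j$ be an orthonormal basis of $\operatorname{range}(\mathbf Y_j)^\perp$, and call the columns of $\mathbf X_j^\top O_j$ residuals. From the $n-4p$ residuals form $\ell-1$ disjoint groups of size $\lfloor n/(2\ell)\rfloor$, with second-moment matrices $\hat\Psi_1,\dots,\hat\Psi_{\ell-1}$.

2. Put $\hat M=\operatorname{sym}(\hat\Gamma_1^\top\hat\Gamma_2)$. Let $\hat P$ project onto its eigenvectors with eigenvalue above $\xi$, and let $\hat k=\operatorname{rank}\hat P$.

3. With $\hat\Sigma_Y=\mathbf Y^\top\mathbf Y/n$, put
$$\hat K_\ell=\operatorname{sym}\sum_{j<\ell}f_{\ell j}\,\hat\Gamma_3^\top\hat\Psi_j\cdots\hat\Psi_1\hat\Gamma_4,\qquad \tilde\Theta=\hat\Sigma_Y^{-1}+\hat P\hat K_\ell\hat P,\qquad \hat R=\tilde\Theta^{-1}.$$

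4. Solve the program of Chandrasekaran et al. (2012) with input $\hat R$:
$$(\hat S,\hat L)=\operatorname*{argmin}_{S-L\succ0,\ L\succeq0}\ -\log\det(S-L)+\operatorname{tr}[\hat R(S-L)]+\lambda\big(\delta\|S\|_1+\operatorname{tr}L\big). \tag{2.4}$$

### 2.2 Conditions on the Fisher Information

Let $\Omega$ be the space of symmetric matrices supported within the support of $S^\star$. Let $\mathcal T=\{L^\star M+M^\top L^\star:M\in\mathbb R^{p\times p}\}$ be the tangent space to the low-rank variety at $L^\star$. Put
$$\Phi(A,B)=\max\{\|A\|_\infty/\delta,\|B\|\},\qquad \mathcal PQ=(P_\Omega Q,P_{\mathcal T}Q),\qquad \mathcal P^\perp Q=(P_{\Omega^\perp}Q,P_{\mathcal T^\perp}Q).$$
For some $\alpha\in(0,1]$ and $\nu\in(0,1)$, we require the following for all $(A,B)\in\Omega\times\mathcal T$, with $Q=R(A-B)R$:
$$\textbf{Assumption A:}\ \ \Phi(\mathcal PQ)\ge\alpha\,\Phi(A,B),\qquad\quad \textbf{Assumption B:}\ \ \Phi(\mathcal P^\perp Q)\le(1-\nu)\,\Phi(\mathcal PQ).$$
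These conditions involve only the response block.

**Proposition 2.1.** *Assumptions 1 and 2 of Taeb and Chandrasekaran (2015), with parameters $\alpha\le1,\nu,\delta,\gamma$, imply Assumptions A and B with the same $\alpha,\nu,\delta$. They also imply (2.1), with constants depending only on $\alpha,\delta,\gamma,\|\Sigma^\star\|$ and $\deg S^\star$.*

### 2.3 Consistency with Many Covariates

**Theorem 2.2.** *Assume (2.1) and Assumptions A and B, and let $m=\max\{1,1/\delta\}$. There is a constant $C$, depending only on $\psi$, with the following property. For $t\ge1$ and an integer $\ell\ge1$, put*
$$\xi=\frac{C\sqrt{(p+t)(p+q+t)}}{n},\qquad \varepsilon=\rho\eta_\ell+C\sqrt\xi+C^\ell\sqrt{\frac{k+t}{n}}\Big(1+\frac{\ell q}{n}\Big)^{\ell/2}.$$
*Suppose that*

1. $n\ge C(p+\ell(k+t))$;
2. $Cm\varepsilon/\nu\le\lambda\le\nu/(Cm)$;
3. $\tau_Y\ge2\delta\lambda/\alpha$;
4. $\sigma_Y\ge Cm\lambda/(\nu\alpha^2)$;
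5. $\sigma_{YX}>2\sqrt\xi/a$.

*Then, with probability at least $1-C\ell^2e^{-t}$, the program (2.4) has a unique solution, $(\operatorname{sign}\hat S,\operatorname{rank}\hat L,\hat k)$ is the true structure, and*
$$\Phi(\hat S-S^\star,\hat L-L^\star)\le2\lambda/\alpha.$$

*If $n\ge2q$, one may instead let $\hat R$ be the unbiased residual covariance from the least squares regression of $Y$ on $X$. The statement then holds with $\ell=1$ and $\varepsilon=\sqrt{(p+t)/n}$.*

Suppose that the model constants and $t$ are fixed and that the signals are bounded below. Take $\lambda$ to be a small constant and then $\ell$ a large one. The conditions reduce to
$$n\gtrsim p+\sqrt{pq}+N_\ell(k),$$
which is $o(q)$ whenever $p=o(q)$.

The least squares version with $t=p+q$ returns the requirements of Taeb and Chandrasekaran up to constants. Their theorem also estimates $\Theta^\star_{YX}$ and $\Theta^\star_X$ at rate $\sqrt{(p+q)/n}$. In their regime the inverse sample covariance attains this rate, and truncating its off-diagonal block to rank $\hat k$ at most doubles the error. When $n\ll q$ we do not estimate these two blocks.

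### 2.4 The Optimal Sample Size

Fix the constants in (2.1), an integer $d\ge2$, and signal levels $\tau,\theta,\sigma>0$ such that
$$\psi\ge1+2\rho,\qquad \max\{\tau,\theta\}+b\sigma^2\le\rho. \tag{2.5}$$
Let $\mathcal M$ be the class of models that satisfy (2.1) and the following:

- $\deg S^\star\le d$, and the nonzero off-diagonal entries of $S^\star$ have magnitude at least $\tau$;
- $\operatorname{rank}L^\star\le h$, $\operatorname{inc}L^\star\le\mu$ and $\sigma_Y\ge\theta$;
- $\operatorname{rank}\Theta^\star_{YX}\le k$ and $\sigma_{YX}\ge\sigma$.

Assumptions A and B are not imposed. Let $n^\star$ be the least $n$ at which some procedure returns the true structure with probability at least $3/4$ for every model in $\mathcal M$. Define
$$\ell(x)=\min\{\ell\ge1:\rho\eta_\ell<x\}.$$

**Theorem 2.3.** *There is $c_0>0$ such that, whenever $2\le k\le q$, $h\ge1$ and $2h/p\le\mu^2\le c_0/k$,*
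$$n^\star\asymp p+\sqrt{q(h+\log p)}+N_{\ell(\theta)}(k)+N_{\ell(\tau)}(\log k). \tag{2.6}$$
*The constant $c_0$ and the implied constants depend only on $\psi,a,b,\rho,d,\tau,\theta,\sigma$. A polynomial-time procedure attains the upper bound.*

For example, if $b=2a$, the last two terms are as follows.

| $\theta/\rho$ or $\tau/\rho$ | $(1/2,1)$ | $(1/9,1/2]$ | $(1/50,1/9]$ |
|---|---|---|---|
| latent variables | $(kq)^{1/2}$ | $k^{1/3}q^{2/3}$ | $k^{1/4}q^{3/4}$ |
| graph | $(q\log k)^{1/2}$ | $(\log k)^{1/3}q^{2/3}$ | $(\log k)^{1/4}q^{3/4}$ |

The second term of (2.6) improves on the term $\sqrt{pq}$ of Theorem 2.2. By (1.1), a covariate effect is visible in the law of $Y$ unless it can be mistaken for part of $S^\star$ or $L^\star$. Searching these two possibilities costs $\log p$ and $h$, respectively.

## 3 Further Directions

Theorem 2.3 keeps the signal levels fixed and requires $k\mu^2$ to be small. We do not know whether its thresholds persist when $k$ is comparable to $p$. Our procedures use the interval $[a,b]$, and adapting to it would be useful. The proofs also rely on the independence of Gaussian regression coefficients and residuals, so other distributions will need a different argument.

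## Appendix

### A.1 Proof of Theorem 2.2

The proof has three steps.

1. The projector $\hat P$ has the correct rank and nearly preserves $\Gamma$.
2. The matrix $\hat K_\ell$ is accurate on any given subspace of low dimension.
3. The program (2.4) succeeds for every input close to $R$.

In this section $C$ depends only on $\psi$ and may change between occurrences.

We use Davidson and Szarek (2001, Theorem II.13). If $G$ is an $M\times s$ standard Gaussian matrix with $M\ge s$, then with probability at least $1-2e^{-t}$ all its singular values lie within $\sqrt s+\sqrt{2t}$ of $\sqrt M$. By rotation invariance, for a standard Gaussian $G$ of any shape and fixed $A,B$ of ranks $r_1,r_2$, each of the following holds with that probability:
$$\|AGB\|\le C\|A\|\|B\|\sqrt{r_1+r_2+t}, \tag{A.1}$$
$$\|A(G^\top G/M-I)B\|\le C\|A\|\|B\|\sqrt{(r_1+r_2+t)/M}. \tag{A.2}$$
In (A.2), $G$ has $M\ge r_1+r_2+t$ rows.

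If $n\ge C(p+t)$, then with probability at least $1-Ce^{-t}$,
$$\|\hat\Sigma_Y^{-1}-(\Sigma_Y^\star)^{-1}\|\le C\sqrt{(p+t)/n},\qquad \|(\mathbf Y_j^\top\mathbf Y_j)^{-1}\|\le C/n\quad(j\le4). \tag{A.3}$$
We condition on responses satisfying (A.3). By (1.1),
$$\hat\Gamma_j=\Gamma+\Psi^{1/2}G_j(\mathbf Y_j^\top\mathbf Y_j)^{-1/2}$$
with $G_j$ standard Gaussian, and each residual is $\mathcal N(0,\Psi)$. The $G_j$ and the residuals are mutually independent, since they are orthogonal components of Gaussian noise.

#### A.1.1 Finding the Relevant Response Directions

We allow a search subspace $\mathcal V$ for use in Section A.2.

**Lemma A.1.** *Let $\Pi$ project onto a fixed subspace $\mathcal V\subseteq\mathbb R^p$ of dimension at most $r$. Suppose $n\ge C(p+t)$ and $\xi\ge C\sqrt{(r+t)(q+r+t)}/n$. With probability at least $1-Ce^{-t}$,*
$$\big|x^\top\hat Mx-\|\Gamma x\|^2\big|\le\tfrac12\|\Gamma x\|^2+\xi\quad\text{for all unit }x\in\mathcal V. \tag{A.4}$$
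*On this event, the projector $\hat P$ onto the eigenvectors of $\Pi\hat M\Pi$ with eigenvalue above $\xi$ satisfies*
$$\operatorname{rank}\hat P\le\operatorname{rank}\Gamma,\qquad \|\Gamma(I-\hat P)\|\le\beta:=2\sqrt\xi+\|\Gamma(I-\Pi)\|.$$
*The ranks are equal if $\beta<a\sigma_{YX}$.*

*Proof.* Put $\Delta_j=(\hat\Gamma_j-\Gamma)\Pi$, and let $\Pi'$ project onto $\Gamma\mathcal V$. By (A.1), $\|\Pi'\Delta_j\|^2\le C(r+t)/n$ and $\|\Delta_2\|^2\le C(q+r+t)/n$. Conditioning on $\Delta_2$ and using (A.1) again gives $\|\Delta_2^\top\Delta_1\|\le\xi/2$. Each of the two cross terms in $x^\top\hat Mx$ has magnitude at most
$$\|\Gamma x\|\,\|\Pi'\Delta_j\|\le\tfrac14\|\Gamma x\|^2+\xi/4.$$
This proves (A.4).

By (A.4), $\Gamma$ is injective on the range of $\hat P$. A unit vector $x\in\mathcal V$ orthogonal to that range has $x^\top\hat Mx\le\xi$, so $\|\Gamma x\|^2\le4\xi$. This gives the bound $\beta$. Finally, the nonzero singular values of $\Gamma$ are at least $a\sigma_{YX}$. If $\beta<a\sigma_{YX}$, then $\Gamma\hat P$ cannot have smaller rank than $\Gamma$. ∎

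#### A.1.2 Estimating the Covariate Effect

**Lemma A.2.** *Let $P$ be a projector of rank at most $r$, depending only on $(\mathbf Y,\hat\Gamma_1,\hat\Gamma_2)$. If $n\ge C(p+\ell(r+t))$, then with probability at least $1-C\ell^2e^{-t}$,*
$$\|P(\hat K_\ell-K_\ell)P\|\le C^\ell\sqrt{\frac{r+t}{n}}\Big(1+\frac{\ell q}n\Big)^{\ell/2}.$$

*Proof.* Condition on $P$. Put $u=\sqrt{\ell(r+t)/n}$ and $g=\sqrt{1+\ell q/n}$, and define
$$A_i=\Psi^i\Gamma P,\qquad B_0=\hat\Gamma_4P,\qquad B_i=\hat\Psi_iB_{i-1}.$$
These matrices have rank at most $r$, and $B_{i-1}$ is independent of $\hat\Psi_i$.

By (A.1), $\|B_0\|\le Cg$. Write $\hat\Psi_i=\Psi^{1/2}G^\top G\Psi^{1/2}/M$ with $M=\lfloor n/(2\ell)\rfloor$. Then (A.1) gives $\|G\|\le Cg\sqrt M$ and $\|G\Psi^{1/2}B_{i-1}\|\le C\sqrt M\|B_{i-1}\|$. Hence $\|B_i\|\le(Cg)^{i+1}$.

For $j<\ell$, telescoping gives
$$P\hat\Gamma_3^\top B_j-A_j^\top A_0=P(\hat\Gamma_3-\Gamma)^\top B_j+\sum_{i=1}^jA_{j-i}^\top(\hat\Psi_i-\Psi)B_{i-1}+A_j^\top(\hat\Gamma_4-\Gamma)P.$$
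In each term, the centered factor is independent of its two neighbors, which have rank at most $r$. By (A.1) and (A.2), each term has norm at most $u(Cg)^\ell$.

The polynomial (2.2) equals $1$ at zero and has all $\ell$ of its roots in $[a,b]$. Therefore $\sum_j|f_{\ell j}|\le(1+1/a)^\ell$. Sum over $j$ and absorb powers of $\ell$ into $C^\ell$. We used $O(\ell^2)$ events. ∎

Since $\|f_\ell(\Psi)\|\le1/a$, Lemma A.1 gives $\|K_\ell-\hat PK_\ell\hat P\|\le C\beta$. Together with (A.3) and Lemma A.2, this yields
$$\tilde\Theta=S^\star-L^\star-(K-K_\ell)+\Delta,\qquad \|\Delta\|\le C\sqrt{\frac{p+t}n}+C\beta+C^\ell\sqrt{\frac{k+t}n}\Big(1+\frac{\ell q}n\Big)^{\ell/2}. \tag{A.5}$$

#### A.1.3 From the Conditional Covariance to the Structure

**Proposition A.3.** *Assume (2.1) and Assumptions A and B. Suppose*
$$\frac{24m}{\nu}\|\hat R-R\|\le\lambda\le\frac{\nu}{432m\psi},\qquad \tau_Y\ge\frac{2\delta\lambda}\alpha,\qquad \sigma_Y\ge\frac{192m\psi^2\lambda}{\nu\alpha^2},$$
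*with $\lambda>0$. Then (2.4) has a unique solution. It has the correct signs and rank, and its $\Phi$-error is at most $2\lambda/\alpha$.*

*Proof.* Write matrices in blocks relative to the range and kernel of $L^\star$. Thus $L^\star=\operatorname{diag}(L_0,0)$ and $\mathcal T=\{B:B_{22}=0\}$. For symmetric $E$ we have $\Phi(\mathcal PE)\le2m\|E\|$ and $\Phi(\mathcal P^\perp E)\le m\|E\|$.

*Candidates.* Let $z\in\Omega\times\mathcal T$ satisfy $\Phi(z)\le(1+\nu/2)\lambda$. By Assumption A, there is a unique $(A,B)\in\Omega\times\mathcal T$ for which $Q_0=R(A-B)R$ has $\mathcal PQ_0=z$, and $\Phi(A,B)\le3\lambda/(2\alpha)$. Assumption B gives $\|Q_0\|\le(2-\nu)\Phi(z)\le2\lambda$. Define
$$J=B_{21}(L_0+B_{11})^{-1},\qquad S=S^\star+A,\qquad L=\binom IJ(L_0+B_{11})\binom IJ^{\!\top}=L^\star+B+B^\perp,$$
where $B^\perp=\operatorname{diag}(0,JB_{12})$. Since $L_0+B_{11}\succeq\sigma_YI/2$,
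$$\|J\|\le\frac{\nu\alpha}{64m\psi^2},\qquad \|B^\perp\|\le\frac{\nu\lambda}{24m\psi^2}.$$
Hence $L\succeq0$, and $(S,L)$ has the asserted signs, rank and error.

Put $V=Q_0-RB^\perp R$, so $\|V\|\le3\lambda$. Then $S-L=R^{-1}(R+V)R^{-1}\succ0$, and
$$Q:=(S-L)^{-1}-\hat R=-Q_0+E,\qquad E=(R-\hat R)+RB^\perp R+V(R+V)^{-1}V.$$
The last summand has norm at most $18\psi\lambda^2$. Each of the three summands therefore has norm at most $\nu\lambda/(24m)$, and
$$\Phi(\mathcal P^\perp Q)\le(1-\nu)(1+\nu/2)\lambda+\nu\lambda/8<\lambda. \tag{A.6}$$
In particular $0\prec\lambda I+Q_{22}\preceq2\lambda I$. The matrix
$$D=\binom{-J^\top}{I}(\lambda I+Q_{22})\binom{-J^\top}{I}^{\!\top}$$
is positive semidefinite with kernel $\operatorname{range}L$. Also $\|P_{\mathcal T}D\|\le4\lambda\|J\|\le\nu\lambda/16$.

*A fixed point.* The continuous map
$$z\mapsto\mathcal PE-\big(\lambda\delta\operatorname{sign}S^\star,\ P_{\mathcal T}(D-\lambda I)\big)$$
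takes values of $\Phi$-norm at most $\nu\lambda/4+\lambda+\nu\lambda/16$. It maps the ball into itself, so Brouwer's theorem gives a fixed point. There we have $P_\Omega Q=\lambda\delta\operatorname{sign}S$ and $Q+\lambda I=D$.

*Optimality and uniqueness.* By convexity, the objective at any feasible $(S',L')$ exceeds its value at $(S,L)$ by at least
$$\big(\lambda\delta\|S'\|_1-\langle Q,S'\rangle\big)+\langle D,L'\rangle\ge0.$$
Suppose $(S',L')$ is also optimal. Strict convexity gives $S'-L'=S-L$. The display and (A.6) give $S'\in\Omega$ and $\operatorname{range}L'\subseteq\operatorname{range}L$. So $H=L'-L$ lies in $\Omega$, and $H-P_{\mathcal T}H=\operatorname{diag}(0,JH_{11}J^\top)$. Assumption A for the pair $(H,P_{\mathcal T}H)$ gives
$$\alpha\|H_{11}\|\le2m\psi^2\|J\|^2\|H_{11}\|.$$
Thus $H_{11}=0$, and $H=0$. ∎

**Completion of the proof.** Take $\mathcal V=\mathbb R^p$. Lemma A.1 and condition 5 give $\hat k=\operatorname{rank}\Theta^\star_{YX}$. By (2.3) and (A.5), $\|\tilde\Theta-\Theta_Y^\star\|\le\varepsilon$. Condition 2 forces $\varepsilon\le1/(2\psi)$, so $\|\hat R-R\|\le2\psi^2\varepsilon$ and Proposition A.3 applies.

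In the least squares version, $(n-q)\hat R$ is Wishart with scale $R$ and $n-q\ge n/2$ degrees of freedom. Then (A.2) gives $\|\hat R-R\|\le C\sqrt{(p+t)/n}$, and the proposition applies again. ∎

### A.2 The Upper Bound in Theorem 2.3

Let $\epsilon>0$ be a small constant and take $c_0\le\epsilon^2$. Constants in $O(\cdot)$ depend on the fixed parameters of $\mathcal M$ but not on $\epsilon$. Fix $t$ large enough that the failure probabilities below sum to at most $1/4$. Then let $n$ be a sufficiently large multiple of the right side of (2.6). Steps 1 and 2 use half of the sample. Steps 3–5 use the other half, conditionally on the first.

We first bound the entries of $L^\star$. Since $L^\star=P_\Omega L^\star-P_{\Omega^\perp}\Theta_Y^\star$ and $\|L^\star\|_\infty\le\mu^2\|L^\star\|$, we have
$$\|L^\star\|\le d\mu^2\|L^\star\|+(1+d)\psi.$$
Hence $\|L^\star\|_\infty=O(\epsilon)$.

**Step 1: screening the responses.** Apply (A.4) to each coordinate axis, with $\xi=\epsilon$ and with $t+\log p$ in place of $t$. Let $\mathcal J=\{i:\hat M_{ii}\le2\epsilon\}$. Then $\|\Gamma e_i\|^2\le6\epsilon$ on $\mathcal J$, and $\|\Gamma e_i\|^2\ge2\epsilon/3$ off $\mathcal J$. Since $\sum_i\|\Gamma e_i\|^2\le k\psi^2$,
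$$\max_{i\in\mathcal J}K_{ii}=O(\epsilon),\qquad |\mathcal J^c|=O(k/\epsilon). \tag{A.7}$$

For symmetric $M$, let $\mathcal E(M)$ be $-M_{\mathcal{JJ}}$ with its diagonal and all entries of magnitude above $\tau/2$ set to zero. Suppose $M=S^\star-L^\star-E+\Delta$, where $0\preceq E\preceq K$ and $\|\Delta\|=O(\sqrt\epsilon)$. All entries of $(L^\star+E-\Delta)_{\mathcal{JJ}}$ are $O(\epsilon+\|\Delta\|)$. So the erased positions are exactly the support of $S^\star_{\mathcal{JJ}}$, which contains the diagonal because $S^\star\succ0$. Each row has at most $d$ such positions, whence
$$\|\mathcal E(M)-(L^\star+E)_{\mathcal{JJ}}\|=O(\epsilon+\|\Delta\|). \tag{A.8}$$

**Step 2: a search subspace.** By (1.1), (A.3) and (A.8) with $E=K$,
$$\|\mathcal E(\hat\Sigma_Y^{-1})-(L^\star+K)_{\mathcal{JJ}}\|\le C_1\epsilon$$
for a constant $C_1$. Let $\mathcal V$ be spanned by the $e_i$ with $i\notin\mathcal J$, and by the eigenvectors of $\mathcal E(\hat\Sigma_Y^{-1})$ with eigenvalue above $C_1\epsilon$, extended by zero. Weyl's inequality gives $\dim\mathcal V\le h+O(k/\epsilon)$. A unit vector $x\perp\mathcal V$ satisfies $x^\top Kx\le x^\top(L^\star+K)x\le2C_1\epsilon$. Hence $\|\Gamma(I-\Pi)\|=O(\sqrt\epsilon)$.

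**Step 3: the sufficient dimension.** Apply Lemma A.1 with this $\mathcal V$ and $\xi=\epsilon$. The sample size suffices because $h,k\le p$ and $\sqrt{qk}\le N_{\ell(\theta)}(k)$. We get $\beta=O(\sqrt\epsilon)<a\sigma$, so $\hat P$ has the correct rank.

**Step 4: the number of latent variables.** Form $\tilde\Theta$ with this $\hat P$ and $\ell=\ell(\theta)$. In (A.5), $\|\Delta\|=O(\sqrt\epsilon)$. With $E=K-K_\ell$, (A.8) gives
$$\|\mathcal E(\tilde\Theta)-(L^\star+E)_{\mathcal{JJ}}\|=O(\sqrt\epsilon),\qquad 0\preceq E\preceq\rho\eta_\ell I.$$
Let $U$ be an orthonormal basis of the range of $L^\star$, with $h^\star$ columns. Its rows outside $\mathcal J$ have total squared norm at most $\mu^2|\mathcal J^c|=O(\epsilon)$. Since $L^\star\succeq\theta UU^\top$, the top $h^\star$ eigenvalues of $(L^\star+E)_{\mathcal{JJ}}$ are at least $\theta-O(\epsilon)$. The others are at most $\rho\eta_\ell<\theta$. So exactly $h^\star$ eigenvalues of $\mathcal E(\tilde\Theta)$ exceed $(\theta+\rho\eta_\ell)/2$.

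**Step 5: the graph.** Let $i\ne j$. If either index lies in $\mathcal J$, then $|K_{ij}|\le\sqrt{K_{ii}K_{jj}}=O(\sqrt\epsilon)$. In that case $(\hat\Sigma_Y^{-1})_{ij}$ estimates $S^\star_{ij}$ within $O(\sqrt\epsilon)$.

Otherwise use $(\hat\Sigma_Y^{-1}+\hat K_{\ell'})_{ij}$ with $\ell'=\ell(\tau)$. Apply Lemma A.2 to each plane $\operatorname{span}(e_i,e_j)$ with $i,j\notin\mathcal J$, using $t+2\log|\mathcal J^c|$ in place of $t$. By (A.7) and the choice of $n$, all these entries of $\hat K_{\ell'}-K_{\ell'}$ have magnitude at most $\epsilon$. By (2.3),
$$\big\|K-K_{\ell'}-\tfrac12\rho\eta_{\ell'}I\big\|\le\tfrac12\rho\eta_{\ell'}.$$
The total error in an off-diagonal entry is thus at most $\rho\eta_{\ell'}/2+O(\epsilon)<\tau/2$.

In both cases, thresholding at $\tau/2$ gives the sign of $S^\star_{ij}$. The diagonal signs are positive. Every step runs in polynomial time. ∎

### A.3 The Lower Bound in Theorem 2.3

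For each term of (2.6) we construct two priors on $\mathcal M$ that have no structure in common. If the resulting laws of the sample are at total variation distance less than $1/2$, then $n^\star>n$. Throughout, $c$ is a sufficiently small constant.

We first prove $n^\star\gtrsim p$. For any other term $N$, we may then assume $cN\ge p$ and take $n=\lfloor cN\rfloor\ge p$. In those constructions, all models share one covariance $\Sigma_Y\preceq I$. With probability at least $0.98$,
$$\|\mathbf Y\|^2\le\Lambda:=25n.$$
It then suffices to bound the distance by $1/4$ conditionally on such a $\mathbf Y$.

For $r\le p$, let the columns of $U_r\in\mathbb R^{p\times r}$ be the normalized indicators of $r$ disjoint sets of size $\lfloor p/r\rfloor$. Its rows have squared norm at most $2r/p$. Let $\zeta_r$ be uniform on $\{\pm r^{-1/2}\}^r$. The unit vector $U_r\zeta_r$ has squared entries at most $2/p\le\mu^2$. For fixed $x$, the even moments of $\langle x,\zeta_r\rangle$ are at most those of $\mathcal N(0,\|x\|^2/r)$.

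#### A.3.1 The First Two Terms

Let $\mathbf Z$ be an $n\times r$ standard Gaussian matrix and $y$ a random vector, with $\mathbf Z,y,\zeta_r$ independent. Primes denote independent copies. The $\chi^2$-divergence of $\mathbf Z+y\zeta_r^\top$ from $\mathbf Z$ is
$$\mathbb E\,e^{\langle y,y'\rangle\langle\zeta_r,\zeta_r'\rangle}-1\le\mathbb E\,e^{\langle y,y'\rangle^2/(2r)}-1. \tag{A.9}$$
If the even moments of $\langle y,y'\rangle$ are at most those of $\mathcal N(0,s^2)$ with $s^2<r$, this is at most $(1-s^2/r)^{-1/2}-1$.

**The term $p$.** Let $X\sim\mathcal N(0,bI)$ be independent of $Y$, and let $S=(1+\rho)I$. Compare $L=0$ with $L=\theta\zeta_p\zeta_p^\top$. Under the alternative, $\sqrt{1+\rho}\,\mathbf Y$ has the law of $\mathbf Z+y\zeta_p^\top$, where $y$ is isotropic Gaussian with variance at most $\rho$. Condition on $\|y\|^2$, which is at most $10\rho n$ with probability at least $0.9$. Then (A.9) applies with $s^2=100\rho^2n$, and the distance is below $1/2$ for $n\le cp$.

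For the next two terms, let $Z\sim\mathcal N(0,I_q)$ be independent of $Y$. Compare $X=\sqrt b\,Z$ with
$$X=\sqrt b\,\big(Z+\sqrt\rho\,\zeta_qu^\top Y\big),$$
where $u$ is a random unit vector independent of $\zeta_q$. The null has $K=0$. The alternative has $K=\rho uu^\top$ and $\sigma_{YX}^2=\rho/b\ge\sigma^2$. We use (A.9) with $y=\sqrt\rho\,\mathbf Yu$.

**The term $\sqrt{qh}$.** Take $\Sigma_Y^{-1}=(1+\rho)I-\rho U_hU_h^\top$ and $u=U_h\zeta_h$. By (1.1), both models lie in $\mathcal M$, with $S=(1+\rho)I$ and $L=\rho U_hU_h^\top-K$. Here $s^2=\rho^2\Lambda^2/h$, so the divergence is small when $n\le c\sqrt{qh}$.

**The term $\sqrt{q\log p}$.** Take $\Sigma_Y=I$ and $u$ uniform on $\{e_1,\dots,e_p\}$. Then $S=I+K$ and $L=0$. Each row of $\mathbf Y^\top\mathbf Y$ has squared norm at most $\Lambda^2$, and $e^x-1$ is superadditive on $[0,\infty)$. So (A.9) is at most $(e^{\rho^2\Lambda^2/(2q)}-1)/p$. This is small for $n\le c\sqrt{q\log p}$, because $(p^x-1)/p\le x$ for $x\in[0,1]$.

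#### A.3.2 Hiding a Latent Variable or an Edge

We treat the last two terms together. Each uses a level $\vartheta$, fixed projectors $P_+,P_-$ with orthogonal ranges, and a random matrix $W=uu^\top-vv^\top$.

- **Latent prior.** Take $\vartheta=\theta$, $u=U_k\zeta_k$, $v=0$, $P_+=U_kU_k^\top$ and $P_-=0$.
- **Edge prior.** Take $\vartheta=\tau$ and $u,v=(e_{2i-1}\pm e_{2i})/\sqrt2$, with $i$ uniform on $\{1,\dots,\lfloor k/2\rfloor\}$. Let $P_+$ and $P_-$ project onto the spans of the possible values of $u$ and of $v$.

Let $\ell=\ell(\vartheta)$, so $\vartheta\le\rho\eta_{\ell-1}$. In both cases $k\le n\le cN_\ell(k)$, which gives $q\ge6\ell k$.

**Weights.** Let $a=x_1<\dots<x_\ell=b$ be the points where $T_{\ell-1}\big(\frac{a+b-2x}{b-a}\big)$ equals $1,-1,1,\dots$. For $\ell=1$ take only $x_1=a$. Put
$$w_i=\prod_{j\ne i}\frac{x_j}{x_j-x_i}.$$
These are the Lagrange weights for evaluation at zero, and $w_i$ has sign $(-1)^{i-1}$. Interpolating the constant $1$ and the Chebyshev polynomial gives $\sum w_i=1$ and $\sum|w_i|=T_{\ell-1}(\frac{b+a}{b-a})$. Hence $\sum\max(w_i,0)=1/\eta_{\ell-1}$. We can therefore choose $\rho_i\ge\vartheta\max(w_i,0)$ with $\sum\rho_i=\rho$.

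We also have the identity
$$\sum_iw_i\frac{x_iz}{1-x_iz}=(-1)^{\ell-1}\prod_i\frac{x_iz}{1-x_iz}. \tag{A.10}$$
Indeed, both sides are bounded at infinity, vanish at zero, and have the same simple poles and residues.

**Models.** For $0\le s\le\vartheta$, define
$$K^{(i)}(s)=\rho_iP_++(\rho_i-\vartheta w_i)P_--sw_iW.$$
Each is positive semidefinite of rank at most $k$. Their sum is $K(s)=\rho P_++(\rho-\vartheta)P_--sW$. It has rank at most $k$, and its nonzero eigenvalues lie in $[\rho-\vartheta,\rho]$.

Let $\Sigma_Y^{-1}=(1+\rho)I-K(0)$, which depends on neither $s$ nor $W$. Divide $X$ into $\ell$ blocks of $\lfloor q/\ell\rfloor$ coordinates. Block $i$ is
$$\sqrt{x_i}\,(A_iY+Z_i,\ Z_i'),\qquad A_i\in\mathbb R^{k\times p},\quad A_i^\top A_i=K^{(i)}(s),$$
where $Z_i,Z_i'$ are independent standard Gaussian vectors. We call the $q_0=\lfloor q/\ell\rfloor-k$ coordinates of $Z_i'$ *spare*. Any leftover coordinates are independent $\mathcal N(0,a)$.

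This model has $K=K(s)$, so $\Theta_Y=(1+\rho)I-sW$. Since $K\preceq b\,\Theta_{YX}\Theta_{XY}$ and the two sides have the same range, $\sigma_{YX}^2\ge(\rho-\vartheta)/b$. By (2.5), the models at $s=0$ and $s=\vartheta$ lie in $\mathcal M$. The first has no edges and no latent variables. The second has one latent variable or one edge, according to the prior.

Finally, rotate the covariates by a Haar orthogonal matrix drawn as part of each prior. This preserves both $\mathcal M$ and the structure. Given the unrotated data, the law of the rotated covariates depends only on $G=\mathbf X\mathbf X^\top$. It remains to compare the laws of $G$ at $s=0$ and $s=\vartheta$, with $\mathbf Y$ fixed.

#### A.3.3 From the Models to a Moment Expansion

Let $\mathbb E_{s,W}$ denote expectation over the noise. For the spare columns $z\in\mathbb R^n$ of block $i$, list the matrices $zz^\top-I$ as $H_i(1),\dots,H_i(q_0)$. For $j\le k$, define
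$$F_j(W)=2^{-j}\operatorname*{ave}_{\phi_1,\dots,\phi_\ell}\ \prod_{r=1}^j\operatorname{tr}\big[\mathbf YW\mathbf Y^\top H_1(\phi_1(r))\cdots H_\ell(\phi_\ell(r))\big],$$
where the average is over injections $\phi_i:\{1,\dots,j\}\to\{1,\dots,q_0\}$. The $L^2$ norms below are taken over the spare columns.

**Lemma A.4.** *The total variation distance between the two laws of $G$ is at most*
$$\sum_{j=1}^{k-1}\frac{\vartheta^j}{j!}\|\mathbb E_WF_j(W)\|_{L^2}+\frac{\vartheta^k}{k!}\max_W\|F_k(W)\|_{L^2}.$$

*Proof.* Let $D$ be a purely imaginary symmetric matrix, and put $E_i=x_iD(I-x_iD)^{-1}$. For $z\sim\mathcal N(y,I)$, completing the square gives
$$\mathbb E\,e^{x_iz^\top Dz/2}=\det(I-x_iD)^{-1/2}\,e^{y^\top E_iy/2}.$$
Multiply over the columns of $\mathbf X$ and apply (A.10). This gives
$$\varphi_s:=\mathbb E_{s,W}\,e^{\operatorname{tr}(DG)/2}=\varphi_0\,e^{(-1)^\ell s\kappa},\qquad \kappa=\tfrac12\operatorname{tr}\big[\mathbf YW\mathbf Y^\top E_1\cdots E_\ell\big].$$

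For a standard Gaussian column,
$$\mathbb E\big[(zz^\top-I)e^{x_iz^\top Dz/2}\big]=E_i\,\mathbb E\,e^{x_iz^\top Dz/2}.$$
No column occurs twice in a summand of $F_j$. Independence and multilinearity therefore give
$$\mathbb E_{s,W}\big[F_j(W)e^{\operatorname{tr}(DG)/2}\big]=\kappa^j\varphi_s=(-1)^{\ell j}\partial_s^j\varphi_s.$$

Apply Taylor's formula to $\varphi_s$. A finite signed measure is determined by its Fourier transform, so for every Borel set $\mathcal B$,
$$\begin{aligned}\mathbb P_{\vartheta,W}(G\in\mathcal B)-\mathbb P_0(G\in\mathcal B)={}&\sum_{j=1}^{k-1}\frac{(-1)^{\ell j}\vartheta^j}{j!}\,\mathbb E_0\big[F_j(W)1_{\mathcal B}(G)\big]\\&+(-1)^{\ell k}\int_0^\vartheta\frac{(\vartheta-s)^{k-1}}{(k-1)!}\,\mathbb E_{s,W}\big[F_k(W)1_{\mathcal B}(G)\big]\,ds.\end{aligned}$$
The model at $s=0$ does not depend on $W$. Average over $W$ and apply the Cauchy–Schwarz inequality. ∎

For two values $W,W'$, let $\varrho\in[0,1]$ be the maximum of $|\langle y,y'\rangle|/\Lambda$ over $y\in\{\mathbf Yu,\mathbf Yv\}$ and $y'\in\{\mathbf Yu',\mathbf Yv'\}$. Put
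$$\Xi=2\vartheta^2\Lambda^2(3n)^{\ell-1}(2\ell/q)^\ell=O(n^{\ell+1}/q^\ell).$$

**Lemma A.5.** *For $1\le j\le k$,*
$$\vartheta^{2j}\,\big|\mathbb E[F_j(W)F_j(W')]\big|\le j!\,\Xi^j\max\{\varrho^2,\ j/n\}^j.$$

*Proof.* Put $g^2=\Lambda^2\max\{\varrho^2,j/n\}$. Expand each occurrence of $W$ and $W'$ into its two rank-one terms. The factors $2^{-j}$ offset the number of terms. It thus suffices to treat products of forms $y^\top H_1\cdots H_\ell y$, where the vector may vary from one form to another.

*Diagrams.* The matrices $H_i(\cdot)$ are centered and independent. A pair of summands therefore contributes only if $\phi_i$ and $\phi_i'$ have the same image for every $i$. This defines $\ell$ permutations of $\{1,\dots,j\}$. Each choice of permutations has total weight
$$[q_0(q_0-1)\cdots(q_0-j+1)]^{-\ell}\le(2\ell/q)^{\ell j}. \tag{A.11}$$

Draw each form as a chain of $\ell+1$ segments, numbered $0,\dots,\ell$, one for each summation index. Segments $i-1$ and $i$ meet at a node of level $i$, which represents $H_i$. The two free ends carry the vector. There are $j$ unprimed and $j$ primed chains.

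For $H=zz^\top-I$ we have $\mathbb E[H_{rs}H_{r's'}]=1_{r=r'}1_{s=s'}+1_{r=s'}1_{s=r'}$. The expectation is therefore a sum over diagrams. A diagram matches unprimed with primed nodes at each level. At each matched pair, it joins the two unprimed segment ends to the two primed ends in one of two ways.

The segments then form closed loops and $2j$ open strings. A loop contributes a factor $n$. A string contributes the inner product of the vectors at its ends.

*The value of a diagram.* Suppose there are $\omega$ loops and $\omega'$ strings with both ends unprimed. Then $\omega'$ strings have both ends primed, and $2j-2\omega'$ are mixed. Primed and unprimed segments alternate. Loops and mixed strings thus contain at least two segments, and the other strings contain at least three. Counting segments gives
$$2(\ell+1)j\ge2\omega+2(2j-2\omega')+6\omega',$$
that is, $\omega'\le(\ell-1)j-\omega$. Since $j\le n$, the diagram has absolute value at most
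$$n^\omega g^{2j-2\omega'}\Lambda^{2\omega'}\le g^{2j}n^\omega(n/j)^{\omega'}\le g^{2j}(n/j)^{(\ell-1)j}j^\omega. \tag{A.12}$$

*Summing over diagrams.* Build a diagram level by level. Level 1 offers $2^jj!$ choices and closes no loop. At a level $i\ge2$, process the unprimed nodes one at a time, with at most $2j$ choices for each.

Every segment numbered $i$ still has a free or unjoined far end, so it cannot lie in a loop at this stage. A choice can therefore close at most one loop. To do so, it must join the end of segment $i-1$ to the other end of its current string, and at most one choice does this. Each node thus multiplies $\sum j^\omega$ by at most $j+2j$, and
$$\sum_{\text{diagrams}}j^\omega\le2^jj!\,(3j)^{(\ell-1)j}.$$
Combining this with (A.11) and (A.12) proves the lemma. ∎

**Completion of the proof.** Let $W,W'$ be independent. Since $k\le n$, the square of the $j$-th term in Lemma A.4 is at most
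$$\frac{\Xi^j}{j!}\Big[\mathbb E\varrho^{2j}+(j/k)^j\Big].$$
This also covers the remainder term $j=k$, whose square is at most $\Xi^k/k!$.

For the latent prior, the moment bound for $\zeta_k$ gives $\mathbb E\varrho^{2j}\le(2j-1)!!/k^j\le(j/k)^j$. Using $j^j\le e^jj!$, the distance is at most
$$\sqrt2\sum_{j\ge1}(e\Xi/k)^{j/2}.$$
This is below $1/4$ when $n\le cN_\ell(k)$.

For the edge prior, the possible values of $u'$ and $v'$ form an orthonormal family. Bessel's inequality gives $\mathbb E\varrho^{2j}\le\mathbb E\varrho^2\le2/\lfloor k/2\rfloor\le6/k$. By the Cauchy–Schwarz inequality with weights $2^{-j}$, the distance is at most
$$\sum_{j\ge1}(e\Xi/k)^{j/2}+\sqrt{6(e^{2\Xi}-1)/k}.$$
When $n\le cN_\ell(\log k)$, the quantity $\Xi$ is at most a small multiple of $\log k$. The bound is then below $1/4$ for every $k\ge2$, since $(k^x-1)/k\le x$ on $[0,1]$. This proves Theorem 2.3. ∎

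### A.4 Proof of Proposition 2.1

We recall the assumptions of Taeb and Chandrasekaran. Let $\mathbb H=\Omega\times\mathcal T\times\mathcal T_{YX}\times\mathbb S^q$, where $\mathcal T_{YX}$ is the low-rank tangent space at $\Theta^\star_{YX}$ and $\mathbb S^q$ is the space of symmetric $q\times q$ matrices. For $\Delta=(A,B,F,G)$, put
$$\bar\Phi(\Delta)=\max\{\Phi(A,B),\|F\|/\gamma,\|G\|\},\qquad \bar Q=\Sigma^\star\begin{pmatrix}A-B&F\\F^\top&G\end{pmatrix}\Sigma^\star,$$
and $Z=(\bar Q_Y,\bar Q_Y,\bar Q_{YX},\bar Q_X)$. Their assumptions require, for every $\Delta\in\mathbb H$,
$$\bar\Phi(P_{\mathbb H}Z)\ge\alpha\bar\Phi(\Delta),\qquad \bar\Phi(P_{\mathbb H^\perp}Z)\le(1-\nu)\bar\Phi(P_{\mathbb H}Z). \tag{A.13}$$
They also require (A.13) for nearby tangent spaces, which we do not use.

Given $(A,B)\in\Omega\times\mathcal T$, let $Q=R(A-B)R$. Choose $F=\Theta^\star_YQ\Theta^\star_{YX}$, which lies in $\mathcal T_{YX}$, and $G=\Theta^\star_{XY}Q\Theta^\star_{YX}$. The middle factor of $\bar Q$ is then $\Theta^\star\operatorname{diag}(Q,0)\Theta^\star$, so $Z=(Q,Q,0,0)$. Now (A.13) gives Assumptions A and B.

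Next take $\Delta=(S^\star,L^\star,\Theta^\star_{YX},\Theta^\star_X)\in\mathbb H$, for which $\bar Q=\Sigma^\star$. The first inequality in (A.13) gives
$$\|\Theta^\star\|\le(2+\gamma+\delta\deg S^\star)\,\bar\Phi(\Delta)\le\frac2\alpha\,(2+\gamma+\delta\deg S^\star)\max\Big\{1,\frac1\delta,\frac1\gamma\Big\}\,\|\Sigma^\star\|.$$
Let $\psi>1$ bound both this quantity and $\|\Sigma^\star\|$. Then (2.1) holds with $a=1/\psi$ and $b=\rho=\psi$. ∎
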